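# How Many Snapshots Can a Tensor State Space Network Pool? Minimax Rates for Non-Normal Kronecker Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor state space model of Lan, Guo and Zhang describes a $K$-layer network on $n$ nodes through $m$ fixed factors, whose interactions follow a Kronecker autoregression. Its proposed optimal rate has smoothness exponent $2/3$ and does not involve the transition matrix. We determine how the minimax risk depends on that matrix, assuming bounded log-odds, a known bias and known, well-conditioned loadings with bounded row sums. Let $\varepsilon\le1$ be the ratio of the innovation size to the error of one snapshot. For stable transitions of norm at most $1+\eta$, $0\le\eta\le1$, we give a closed formula for the worst-case risk. It is sharp up to constants if $m$ is bounded or $2m+K-2\ge\log(1+\eta\varepsilon^{-2/3})$, and up to a squared logarithm otherwise. For fixed $m$, $K$ and $\eta>0$, the exponent is $2/(4m+2K-3)$. In high dimension with fixed $\eta>0$, the gain from temporal smoothing is only logarithmic. For small log-odds we obtain exact asymptotic constants, attained by transitions of spectral radius zero. We also find the rate for each fixed transition and give an estimator that does not know the transition.

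**Index Terms:** Dynamic multilayer network, minimax lower bound, state space model, Kronecker product, non-normal matrix.

## 1 Introduction

Dynamic network models are useful because neighboring snapshots share information. In the tensor state space model for dynamic multilayer networks (TSSDMN) of Lan, Guo and Zhang [1], one snapshot determines the log-odds with mean squared error of order $m^2/n^2$ once the loadings are known. Temporal modeling divides this error by an effective number of pooled snapshots. We ask how large that number can be.

For $T$ snapshots and innovations of norm at most $L/T$, Theorems 2 and 3 of [1] put forward the optimal rate

$$
\frac{L^{2/3}m^{2/3}}{T^{2/3}n^{4/3}K^{1/3}}+\frac{m^2\log(n^2T/m^2)}{n^2T}. \tag{1}
$$

The lower bound stated there is a minimum of two terms and never exceeds $m^2/(n^2T)$, so it does not settle the question. Moreover, (1) ignores the transition matrices, which are the distinctive part of the model. They allow one factor or layer to drive another. A chain of such influences can amplify an invisible innovation until it becomes visible, even when every eigenvalue is stable.

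This paper measures the effect of those chains. Throughout, the loadings and bias are known and satisfy Assumption 1 below, the log-odds are bounded, and $\varepsilon=Ln/(Tm)\le1$.

1. For stable Kronecker transitions of norm at most $1+\eta\le2$, one formula gives the worst-case risk for all $n,T,m,K$. It is sharp up to constants outside one range of dimensions, where a squared logarithm remains (Theorem 1).
2. For small log-odds, $\varepsilon\to0$, and sufficiently large dimension and $T$, the worst-case number of pooled snapshots under a fixed norm bound $R>1$ is asymptotically $\log(1/\varepsilon)/\log R$. Under stability alone it is two (Theorem 2).
3. For a fixed transition, the exponent is determined by its largest Jordan block on the unit circle. For a fixed stable transition, the rate is $L^2/T^2+1/(n^2T)$ (Theorem 3).
4. The upper bound of Theorem 1 holds without knowledge of the transition or of $L$, at an additive parametric cost (Theorem 4).

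Thus (1) can be improved for each fixed stable transition, but it cannot hold uniformly over stable transitions.

Section 2 discusses earlier work. Section 3 states the minimax results, Section 4 describes the estimators, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Rates for Dynamic Networks

Zhao et al. [2] obtain the exponent $2/3$ for moving latent positions with small increments. Their setting corresponds to an identity transition, and the analysis in [1] builds on theirs. Pensky [3] gives minimax rates for dynamic block models with smooth connection probabilities. Wang, Xu and Yu [4] give minimax lower bounds for the edge transition probabilities of autoregressive multilayer block models. These works do not study how the transition matrix of a latent state affects its recovery.

### 2.2 Signals That Obey a Linear Recursion

The exponent $2/(2r+1)$ is classical for a scalar signal with small differences of order $r$ [5], as is the link between splines and integrated state space models [6]. The closest statistical result is that of Goldenshluger and Nemirovski [7], who treat scalar signals satisfying an unknown differential inequality of given order. Theorem 3 is a vector counterpart of these results. Theorems 1 and 2 also track the norm and dimension of the transition, and we know of no earlier minimax bounds that do so.

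Transient growth of non-normal matrices is a classical subject [8]. Amplifying delay lines appear in work on neural memory [9], and chain systems give hard instances for system identification [10]. Our examples borrow these devices. Bounds on matrix powers in terms of norm, spectrum and dimension appear in [11], [12]. Lemma 1 is of this kind, and we prove directly the form that we need. The Clebsch–Gordan rule for the Jordan blocks of a Kronecker product is in [13, Section 4.3].

## 3 Methodology

### 3.1 Model Definition

Put $N=n^2K$ and $d=m^2K$, and let $T\ge2$. In vector form, TSSDMN has independent binary observations $x_{tj}$, $t\le T$, $j\le N$, with log-odds

$$
\gamma_t=Cz_t+b,\qquad z_t=Az_{t-1}+\xi_t\in\mathbb R^d .
$$

Here $C=C_2\otimes C_1\otimes C_1$ and $A=A_3\otimes A_2\otimes A_1$, where $A_1,A_2$ are $m\times m$ and $A_3$ is $K\times K$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\rho$ for the spectral radius, and $\|C\|_\infty$ for the largest absolute row sum. A sequence written without a time index is treated as one long vector.

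**Assumption 1 (Design).** $C$ and $b$ are known. The singular values of $C$ lie in $[\sqrt N/\kappa,\kappa\sqrt N]$, $\|C\|_\infty\le\kappa\sqrt N$, and $\|b\|_\infty\le M/2$.

The singular value condition is that of [1, Assumption 3]. The row condition follows from it, with a larger $\kappa$, when $m,K$ are fixed. It also holds for all $m\le n$ when $C_1/\sqrt m$ is a balanced membership matrix and $C_2=\sqrt K I$.

**Definition 1 (Trajectory Classes).** Let $\delta=L/T$ and $\nu\in\{1,2,\infty\}$. The class $\mathcal Z_\nu(A)$ consists of the sequences with $\|z_t\|\le M$ and $\|\gamma_t\|_\infty\le M$ for all $t$, and

$$
\Big(\frac1T\sum_{t=2}^T\|z_t-Az_{t-1}\|^\nu\Big)^{1/\nu}\le\delta .
$$

For $\nu=\infty$, the left side is the maximum.

We have $\mathcal Z_\infty\subset\mathcal Z_2\subset\mathcal Z_1$. These classes impose, respectively, the smoothness hypothesis of [1, Theorem 3], the constraint $\mathrm{TDS}(L^2/T)$ of [1], and a total variation constraint. Define

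$$
\mathcal R_\nu(A)=\inf_{\hat\gamma}\sup_{z\in\mathcal Z_\nu(A)}\frac{\mathbb E\|\hat\gamma-\gamma\|^2}{NT},\qquad
\mathcal R^*_\nu(R)=\sup_{A\in\mathcal A(R)}\mathcal R_\nu(A).
$$

Here $\mathcal A(R)$ is the set of Kronecker transitions with $\|A\|\le R$ and $\rho(A_i)<1$ for $i=1,2,3$. The stationarity assumption of [1] is $A\in\mathcal A(\infty)$.

We always assume

$$
\varepsilon=\delta\sqrt{N/d}=\frac{Ln}{Tm}\in(0,1].
$$

Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$ and $M$.

### 3.2 Worst-Case Convergence Property

**Definition 2 (Pooling Window).** For $0\le\eta\le1$, set

$$
r=2m+K-2,\qquad q=\frac{2r+1}{3},\qquad H_0=\varepsilon^{-2/3},\qquad \ell=\log(1+\eta H_0),
$$

$$
H=\frac q\eta\Big[(1+\eta H_0)^{1/q}-1\Big],
$$

with $H=H_0$ when $\eta=0$.

**Theorem 1 (Worst-Case Minimax Rate).** Under Assumption 1, for $0\le\eta\le1$ and $\nu\in\{2,\infty\}$,

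$$
\frac{m^2}{n^2}\Big(\frac1{\Lambda H}+\frac1T\Big)\ \lesssim\ \mathcal R^*_\nu(1+\eta)\ \lesssim\ \frac{m^2}{n^2}\Big(\frac1H+\frac1T\Big),
$$

where $\Lambda=1$ if $r\ge\ell$, and $\Lambda=m^2<\ell^2$ otherwise.

*Proof.* See Appendix B.1.

The formula contains three regimes in which the bounds match.

| Regime | Order of the number $H$ of pooled snapshots |
|---|---|
| $\eta\le\varepsilon^{2/3}$, any $m,K$ | $\varepsilon^{-2/3}$ |
| $\eta>0$, $m$, $K$ fixed | $\varepsilon^{-2/(4m+2K-3)}$, with constants depending on $\eta,m,K$ |
| $\eta=1$ and $r\ge\ell$ | $\log(2/\varepsilon)$ |

The first row includes contractions. Even there, the smoothing term exceeds the first term of (1) by a factor $(m^2K)^{1/3}$.

In the second row, chains in the sender, receiver and layer modes join into one chain of length $2m+K-2$. For $m=K=4$, the dimensions of the international relations study in [1], the exponent is $2/21$. In the third row, no polynomial gain remains.

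**Remark 1.** Suppose $d>1$ and $T\ge H_0$. Then $q\ge5/3$, so $\Lambda H/H_0\to0$ whenever $\eta H_0\to\infty$. Hence the worst-case risk is $O(m^2n^{-2}\varepsilon^{2/3})$ if and only if $\eta=O(\varepsilon^{2/3})$.

### 3.3 Exact Constants

The examples behind Theorem 1 have spectral radius close to one. The next result shows that, in high dimension, a stability margin does not help. Its benchmark is $4m^2/n^2$, the asymptotic error of separate snapshot fits when edge probabilities are near $1/2$.

**Theorem 2 (Exact Pooling Number).** Let Assumption 1 hold with $\kappa$ fixed and $b=0$. Suppose that $\varepsilon\to0$, $M\to0$ and $m/n+\|C\|_\infty/\sqrt N=o(M)$. Consider any of the following cases:

- (a) $R>1$ is fixed and $h=\log(1/\varepsilon)/\log R$;
- (b) $R=\varepsilon^{-1/s}$ for a fixed non-integer $s>0$, and $h=\lceil s\rceil+1$;
- (c) $R=\infty$ and $h=2$.

If $h=o(T)$ and $h=o(\max\{m,K\})$, then for $\nu\in\{2,\infty\}$,

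$$
\mathcal R^*_\nu(R)=(1+o(1))\,\frac{4m^2}{n^2h}.
$$

The lower bound is attained by a nilpotent transition. For that transition, it also holds for the Bayes risk under independent innovations $\xi_t\sim\mathcal N(0,\delta^2I/d)$.

*Proof.* See Appendix B.2.

The last assertion concerns the Gaussian generative model of [1]. The obstruction therefore does not rely on an adversarial choice of trajectory.

### 3.4 Convergence Property for a Fixed Transition

Let $r(A)$ be the size of the largest Jordan block of $A$ whose eigenvalue has modulus one. Put $r(A)=0$ if there is no such block.

**Theorem 3 (Rate for Each Transition).** Fix $m$, $K$ and any real $d\times d$ matrix $A$. Under Assumption 1, for $\nu\in\{2,\infty\}$,

$$
\mathcal R_\nu(A)\asymp\frac1{n^2}\Big(\varepsilon^{2/(2r(A)+1)}+\frac1T\Big),
$$

with constants that also depend on $m$, $K$ and $A$.

*Proof.* See Appendix B.3.

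For a Kronecker transition, $r(A)$ is the largest value of $p_1+p_2+p_3-2$ over Jordan blocks of the three factors, of sizes $p_i$, whose eigenvalues have a product of modulus one [13]. The exponent $2/3$ is correct exactly when $r(A)=1$. A fixed stable transition has $r(A)=0$ and rate $L^2/T^2+1/(n^2T)$.

## 4 Model Estimation

### 4.1 Known Transition

Let $\mu=e^M/(1+e^M)^2$. Let $\Psi$ be the twice differentiable function equal to $\log(1+e^u)$ on $[-M,M]$, with $\Psi''=\mu$ outside. Then $\mu\le\Psi''\le1/4$. Put

$$
F(\gamma)=\sum_{t,j}\{\Psi(\gamma_{tj})-x_{tj}\gamma_{tj}\}.
$$

Divide time into consecutive blocks of length $h$, the last possibly shorter. Let $V$ be the space of trajectories that satisfy $z_t=Az_{t-1}$ within each block. The estimator $\hat\gamma_V$ minimizes $F$ over $\{(Cz_t+b)_t:z\in V\}$. This convex program attains the upper bounds of Theorems 1 and 2.

### 4.2 Parameter Selection

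When $A$ and $L$ are unknown, we use penalized model selection in the manner of [14]. A candidate space $V$ is specified by a precision $j\ge1$, three factors with entries in $2^{-j}\mathbb Z\cap[-2,2]$, and a partition of time into intervals.

For each of the $T$ regular partitions above, assign the weight

$$
\Delta_V=\log(2T)+j+(2m^2+K^2)(j+3).
$$

For any other partition, with $k$ blocks, add $\log\binom{T-1}{k-1}$. Then $\sum_Ve^{-\Delta_V}\le1$. Select the candidate that minimizes

$$
F(\hat\gamma_V)+\mathrm{pen}(V),\qquad \mathrm{pen}(V)=(\dim V+1+\Delta_V)/\mu .
$$

We make no claim that this search is computationally efficient.

**Theorem 4 (Adaptation).** Under Assumption 1, for all $0\le\eta\le1$, $A\in\mathcal A(1+\eta)$ and $z\in\mathcal Z_2(A)$, the selected estimator satisfies

$$
\frac{\mathbb E\|\hat\gamma-\gamma\|^2}{NT}\lesssim\frac{m^2}{n^2}\Big(\frac1H+\frac1T\Big)+\frac{(m^2+K^2)\log(nKT/\varepsilon)}{n^2KT}.
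$$

On $\mathcal Z_1(A)$, the same bound holds with the additional term $\log(2+H)/(n^2KH)$.

*Proof.* See Appendix B.4.

## 5 Conclusion

Stability of the three transition factors does not determine how much a network series can be smoothed. In the worst case, the norm of the transition and the chain length $2m+K-2$ determine it.

Two questions remain. Theorem 1 leaves a factor $m^2$ undetermined when $m$ grows and $r<\ell$. Also, our upper bounds assume known loadings and bias. The lower bounds remain valid when these are unknown, but estimating them adds further error.

## Appendix A: Auxiliary Lemmas

**Lemma 1 (Growth of Powers).** There is an absolute constant $c_*\ge7$ such that, for $0\le\eta\le1$, $A\in\mathcal A(1+\eta)$ and integers $t\ge0$,

$$
\|A^t\|\le(1+c_*\eta t/r)^{r-1}.
$$

*Proof.* We first show that a $p\times p$ matrix $B$ with $\rho(B)\le1$ and $\|B\|\le1+\eta$ satisfies

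$$
\|B^t\|\le100^p(1+\eta t/p)^{p-1}. \tag{2}
$$

This is clear if $p=1$ or $\eta t\le p$. Otherwise, put $y=p/t<\eta$ and

$$
\zeta=(1+y)e^{i\vartheta},\quad \zeta'=(1+2\eta)e^{i\vartheta},\quad G=(\zeta'-B)^{-1},\quad X=(\zeta-B)G=I-(\zeta'-\zeta)G .
$$

Then $\|G\|\le1/\eta$ and $\|X\|\le3$. Let $\lambda_j$ be the eigenvalues of $B$. The inequality $\|X^{-1}\|\le\|X\|^{p-1}/|\det X|$, followed by the arithmetic-geometric mean inequality, gives

$$
\|X^{-1}\|\le3^p\prod_j\Big(1+\frac{2\eta}{|\zeta-\lambda_j|}\Big)\le6^p\Big(1+\frac1p\sum_j\frac{(2\eta)^p}{|\zeta-\lambda_j|^p}\Big). \tag{3}
$$

All integrals below are with respect to $d\vartheta/2\pi$. We have

$$
B^t=\int\zeta^{t+1}(\zeta-B)^{-1}=\int\zeta^{t+1}G+\int\zeta^{t+1}(\zeta'-\zeta)\,GX^{-1}G .
$$

The first term equals $\{(1+y)/(1+2\eta)\}^{t+1}B^t$. Its norm is at most $(1+y)^{t+1}\le2e^p$.

For the second term, fix unit vectors $u,v$ and put $f=\|Gu\|\,\|G^*v\|$. Then $f\le\eta^{-2}$. By Cauchy–Schwarz and Parseval,

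$$
\int f\le\sum_{k\ge0}\frac{(1+\eta)^{2k}}{(1+2\eta)^{2k+2}}\le\frac1{2\eta}.
$$

Since $p\ge2$, we also have

$$
\int|\zeta-\lambda_j|^{-p}\le\frac{y^{2-p}}{(1+y)^2-|\lambda_j|^2}\le\frac{y^{1-p}}2 .
$$

Use the integral bound on $f$ for the constant term in (3), and the pointwise bound for the other terms. This gives

$$
2\eta\int f\,\|X^{-1}\|\le6^p\{1+2^p(\eta/y)^{p-1}\}.
$$

Hence $\|B^t\|\le6(12e)^p(\eta t/p)^{p-1}$, which proves (2).

Now consider $A$. We may assume $\|A\|>1$, so $r\ge2$. By continuity, we can rescale the factors by numbers between $1/\|A_i\|$ and $1/\rho(A_i)$ whose product is one. Each factor then has spectral radius at most one and norm in $[1,1+\eta]$. Multiplying the three bounds (2) and using concavity of the logarithm gives

$$
\|A^t\|\le100^{r+2}\Big(1+\frac{3\eta t}{r-1}\Big)^{r-1}.
$$

This proves the lemma when $\eta t\ge r$. When $\eta t\le r$, use $\|A^t\|\le e^{\eta t}\le(1+7\eta t/r)^{r-1}$. ∎

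**Lemma 2 (Risk of the Estimators).** Suppose $\|\gamma\|_\infty\le M$. Let $V$ be a linear space of trajectories, let $z^\circ\in V$, and let $\gamma^\circ$ be its log-odds. Then

$$
(\mathbb E\|\hat\gamma_V-\gamma\|^2)^{1/2}\le\frac{\sqrt{\dim V}}{2\mu}+\Big(1+\frac1{4\mu}\Big)\|\gamma^\circ-\gamma\|.
$$

If $V$ is a candidate of Section 4.2, the selected estimator satisfies

$$
\mathbb E\|\hat\gamma-\gamma\|^2\lesssim\|\gamma^\circ-\gamma\|^2+\dim V+\Delta_V.
$$

*Proof.* Put $W=x-\mathbb Ex=-\nabla F(\gamma)$, and let $P$ project onto $CV$. Strong convexity and the Lipschitz bound on $\nabla F$ give

$$
\mu\|\hat\gamma_V-\gamma^\circ\|\le\|P\nabla F(\gamma^\circ)\|\le\|PW\|+\|\gamma^\circ-\gamma\|/4.
$$

Since $\mathbb E\|PW\|^2\le\dim V/4$, the first claim follows.

Let $P_V$ project onto the span of $CV$ and $(b-\gamma_t)_t$. Hoeffding's lemma gives $\mathbb Ee^{\langle W,u\rangle}\le e^{\|u\|^2/8}$. Averaging over $u\sim\mathcal N(0,2P_V)$ yields $\mathbb Ee^{\|P_VW\|^2}\le2^{(\dim V+1)/2}$. Jensen's inequality then gives

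$$
\mathbb E\sup_V\{\|P_VW\|^2-\mu\,\mathrm{pen}(V)\}\le\log\sum_Ve^{-\Delta_V}\le0.
$$

For the selected space $\hat V$, the definition of the estimator implies

$$
\frac\mu2\|\hat\gamma-\gamma\|^2\le\frac18\|\gamma^\circ-\gamma\|^2-\langle W,\gamma^\circ-\gamma\rangle+\mathrm{pen}(V)-\mathrm{pen}(\hat V)+\langle W,\hat\gamma-\gamma\rangle .
$$

Bound the last term by $\mu\|\hat\gamma-\gamma\|^2/4+\|P_{\hat V}W\|^2/\mu$ and take expectations. ∎

For the block space of Section 4.1, choose $z_t^\circ=A^{t-s}z_s$, where $s$ starts the block containing $t$. Then

$$
z_t-z^\circ_t=\sum_{u=s+1}^tA^{t-u}\xi_u. \tag{4}
$$

Young's convolution inequality and Lemma 2 give, for every integer $h\ge1$,

$$
\sqrt{\mathcal R_2(A)}\le\frac mn\Bigg[\frac1{2\mu}\sqrt{\frac1h+\frac1T}+\Big(1+\frac1{4\mu}\Big)\kappa\varepsilon\sum_{j=0}^{h-2}\|A^j\|\Bigg]. \tag{5}
$$

**Lemma 3 (Hypercubes).** Let $f_1,\dots,f_k$ be trajectories with $\|f_i\|^2\le c_2$ and $\|\sum_ia_if_i\|^2\ge c_1\|a\|^2$ for all $a\in\mathbb R^k$. Suppose $\alpha\le N^{-1/2}$ and all sums $\alpha\sum_i\pm f_i$ belong to $\mathcal Z_\infty(A)$. Then $\mathcal R_\infty(A)\ge c\alpha^2k/T$, where $c>0$ depends only on $c_1,c_2,\kappa$.

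*Proof.* The Kullback–Leibler divergence between two Bernoulli models is at most $\|\gamma-\gamma'\|^2/8$. For neighboring vertices, it is therefore at most $\kappa^2c_2/2$. By Assouad's lemma [15, Theorem 2.12], every estimator of the signs has worst-case expected Hamming error at least $(k/4)e^{-\kappa^2c_2/2}$. Rounding $\hat\gamma$ to the nearest vertex shows that $\|\hat\gamma-\gamma\|^2$ is at least $N\alpha^2c_1/\kappa^2$ times the resulting Hamming error. ∎

**Lemma 4 (Band-Limited Perturbations).** Let $\psi(u)=(\sin\pi u/\pi u)^2$. For an integer $\tau\ge1$, put

$$
\varphi_a(t)=\sum_{i=1}^{\lfloor T/\tau\rfloor}a_i\,\psi(t/\tau-i).
$$

Then, for every $j\ge0$,

$$
\sup_t|\varphi_a^{(j)}(t)|\le\Big(\frac{2\pi}\tau\Big)^j\|a\|_\infty,\qquad
\sum_{t=1}^T\varphi_a^{(j)}(t)^2\le\tau\Big(\frac{2\pi}\tau\Big)^{2j}\|a\|^2,\qquad
\sum_{t=1}^T\varphi_a(t)^2\ge\frac\tau{12}\|a\|^2 .
$$

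*Proof.* We have $\psi\ge0$ and $\sum_{i\in\mathbb Z}\psi(u-i)=1$. Every finite signed sum of these translates is therefore bounded by one, and it has exponential type $2\pi$. Bernstein's inequality [16] bounds its $j$th derivative by $(2\pi)^j$. Thus $\sum_i|\psi^{(j)}(u-i)|\le(2\pi)^j$. This gives the first bound, and the Schur test gives the second.

For each integer $0\le s\le\tau/4$, the matrix $[\psi(i-i'-s/\tau)]_{i,i'}$ has diagonal entries at least $\psi(1/4)>0.81$. Its off-diagonal row and column sums are at most $0.19$. Hence $\sum_i\varphi_a(i\tau-s)^2\ge\|a\|^2/3$. Summing over $s$ gives the third bound. ∎

We turn these functions into trajectories as follows. Suppose $Ev_0=0$ and $Ev_j=v_{j-1}$ for $1\le j<p$. Put

$$
Y_a(t)=\sum_{j=0}^{p-1}\varphi_a^{(j)}(t)\,v_j .
$$

Then $Y_a'-EY_a=\varphi_a^{(p)}v_{p-1}$. Variation of constants gives

$$
\|Y_a(t)-e^EY_a(t-1)\|\le e^{\|E\|}\,\|v_{p-1}\|\,(2\pi/\tau)^p\,\|a\|_\infty. \tag{6}
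$$

## Appendix B: Proof of Theorems

Since $\mathcal Z_\infty\subset\mathcal Z_2$, we prove upper bounds for $\nu=2$ and lower bounds for $\nu=\infty$.

### B.1 Proof of Theorem 1

**Upper bound.** Put $g(s)=(1+\eta s/q)^{q-1}$. Definition 2 says that $\int_0^Hg(s)\,ds=H_0$, so

$$
(H/2)\,g(H/2)\le H_0.
$$

Since $q\le r$ and $r-1=3(q-1)/2$, Lemma 1 gives $\|A^t\|\le g(c_*t)^{3/2}$. Choose $h=1+\lfloor H/(2c_*)\rfloor$. Then

$$
S:=\max_{0\le t<h}\|A^t\|\le(2H_0/H)^{3/2}=\varepsilon^{-1}(2/H)^{3/2}. \tag{7}
$$

Hence $\varepsilon\sum_{j\le h-2}\|A^j\|\le\sqrt{2/H}$ and $1/h\le2c_*/H$. The upper bound follows from (5).

**The term $1/T$.** Set $\alpha=c_0/\sqrt N$, where $c_0=\min\{1/(8\pi),M/(4\kappa)\}$. Every state with entries at most $2\alpha$ in absolute value satisfies both boundedness conditions of Definition 1.

Take $A=0$, let the entries of $z_1$ be $\pm\alpha$, and let all later states vanish. Lemma 3 gives

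$$
\mathcal R^*_\infty(1+\eta)\gtrsim d/(NT). \tag{8}
$$

**Construction of the transition.** Choose $p_1,p_2\le m$ and $p_3\le K$. Put $p=p_1+p_2+p_3-2$ and $\theta=\eta/6$. Let $J_i$ be a direct sum of as many nilpotent shifts of size $p_i$ as fit, padded with zeros. For some $a_0<1$ close to one, take

$$
A_i=a_0^{1/3}e^{\theta J_i}.
$$

Then $\rho(A_i)<1$ and $\|A\|\le e^{3\theta}\le1+\eta$. Moreover, $A=a_0e^E$, where

$$
E=\theta\,(J_3\otimes I\otimes I+I\otimes J_2\otimes I+I\otimes I\otimes J_1).
$$

The coordinates contain $w=\lfloor m/p_1\rfloor\lfloor m/p_2\rfloor\lfloor K/p_3\rfloor$ disjoint invariant boxes of size $p_1\times p_2\times p_3$.

In one box, let $u$ be the unit vector at the initial corner. The vector $E^ju$ is nonnegative and supported on the points at lattice distance $j$ from that corner. If $j<p-1$, at least one of the three shifts moves each such point within the box. Nonnegativity therefore gives $\|E^{j+1}u\|\ge\theta\|E^ju\|$. Also, $E^pu=0$. The vectors

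$$
v_j=E^{p-1-j}u/\|E^{p-1}u\|,\qquad 0\le j<p,
$$

are orthogonal and satisfy the relations required for (6). We have $\|v_0\|=1$ and $\|v_j\|\le\theta^{-j}$. When $\eta=0$, we use only $p=1$.

**Construction of the hypotheses.** Suppose the integer $\tau$ satisfies

$$
\tau\Big(\frac{\eta\tau}{12\pi}\Big)^{2(p-1)/3}\ge H_0,\qquad\text{and either } p=1\ \text{ or }\ \eta\tau\ge24\pi. \tag{9}
$$

In each box, put $z_t=\alpha Y_a(t)/\sqrt\tau$, using a separate sign vector $a$.

The second condition in (9) gives $(2\pi/\tau)^j\|v_j\|\le2^{-j}$. By Lemma 4, every entry of $z_t$ is at most $2\alpha$ in absolute value, and the norm conditions of Lemma 3 hold with $c_1=1/12$ and $c_2=2$. By (6) and the first condition in (9),

$$
\|z_t-e^Ez_{t-1}\|\le4\pi c_0\sqrt{d/N}\;\tau^{-3/2}\Big(\frac{12\pi}{\eta\tau}\Big)^{p-1}\le\frac\delta2 .
$$

For $a_0$ close enough to one, all these trajectories lie in $\mathcal Z_\infty(A)$. Lemma 3 gives a lower bound of order $w\lfloor T/\tau\rfloor/(NT)$. Together with (8), this yields

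$$
\mathcal R^*_\infty(1+\eta)\gtrsim\frac w{N\tau}. \tag{10}
$$

**Choice of parameters.** For $\eta>0$, we have $H=(q/\eta)(e^{\ell/q}-1)\ge\ell/\eta$.

*Case 1: $\eta H_0\le1$.* Take $p_1=p_2=p_3=1$ and $\tau=\lceil H_0\rceil$. Then $w=d$ and $H\ge H_0\log2$. The bound (10) is at least of order $d/(NH)$.

*Case 2: $\eta H_0>1$ and $r\ge\ell$.* Use blocks of size $p=\lceil\ell/3\rceil\le\max\{m,K\}$ in the largest factor, and blocks of size one in the others. Then $w\ge d/(2p)$. Take $\tau=\lceil12\pi e^5/\eta\rceil$. Condition (9) holds because

$$
\eta\tau\Big(\frac{\eta\tau}{12\pi}\Big)^{2(p-1)/3}\ge e^{3p}\ge e^\ell\ge\eta H_0.
$$

The bound (10) is at least of order $d\eta/(N\ell)\ge d/(NH)$.

*Case 3: $r<\ell$.* Take $(p_1,p_2,p_3)=(m,m,K)$, so that $p=r$ and $w=1$. Let $\tau=\lceil12\pi e^{\ell/q}/\eta\rceil$. Condition (9) holds because $2(r-1)/3=q-1$ and $\ell/q>1$.

Also, $H\ge qe^{\ell/q}/(2\eta)$, so $\tau\lesssim H/q$. Since $q\ge2K/3$, the bound (10) is at least of order $d/(m^2NH)$.

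Combining these cases with (8) and $d/N=m^2/n^2$ completes the proof. ∎

### B.2 Proof of Theorem 2

In case (a), put $h_-=\lfloor h-\sqrt h\rfloor$ and $h_+=\lceil h+\sqrt h\rceil$. In the other cases, put $h_\pm=h$.

**Upper bound.** In every case,

$$
\varepsilon\sum_{j=0}^{h_--2}\|A^j\|=o(h^{-1/2})
$$

uniformly over $\mathcal A(R)$. In case (c), the sum contains only $\|A^0\|=1$. Since $\mu\to1/4$, inequality (5) with blocks of length $h_-$ gives the claim.

**Lower bound.** In case (c), it suffices to take $R=\varepsilon^{-2}$. Write $p=h_+$. In every case, $\varepsilon R^{p-1}\to\infty$.

Let the largest factor be $4R$ times a direct sum of nilpotent shifts of size $p$, padded with zeros. Let the other two factors be $I/2$. Then $A\in\mathcal A(R)$ is nilpotent. It contains $w=(1-o(1))d/h$ disjoint chains of length $p$ with weight $R$.

On each chain, set

$$
z_t^{(i)}=R^{i-p}u_{t+p-i},\qquad i=1,\dots,p,
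$$

where $|u_t|\le\omega/\sqrt N$ for $1\le t\le T$ and $u_t=0$ for $t>T$. Only the first coordinate of each chain has a nonzero innovation, equal to $R^{1-p}u_{t+p-1}$.

Let $\omega\to\infty$ slowly enough that $\omega\le\varepsilon R^{p-1}$ and $\omega(m/n+\|C\|_\infty/\sqrt N)\le M$. All these trajectories then belong to $\mathcal Z_\infty(A)$.

Collect the free variables into $u\in\mathbb R^{wT}$ and write $\gamma=Du$. Each free variable is a coordinate of $z$, so $D^\top D\succeq(N/\kappa^2)I$. The Fisher information is at most $D^\top D/4$.

Give the coordinates of $u$ independent squared-cosine priors on $[-\omega/\sqrt N,\omega/\sqrt N]$. Each has information $\pi^2N/\omega^2$. The van Trees inequality [17] bounds the Bayes error matrix from below by the inverse of the sum of the average Fisher information and the prior information. Projecting $\hat\gamma$ onto the range of $D$, we obtain

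$$
\mathbb E\|\hat\gamma-\gamma\|^2\ge\operatorname{tr}\Big[D^\top D\Big(\frac{D^\top D}4+\frac{\pi^2N}{\omega^2}I\Big)^{-1}\Big]\ge\frac{wT}{1/4+\pi^2\kappa^2/\omega^2}.
$$

Dividing by $NT$ proves the lower bound.

For Gaussian innovations, condition on $z_0$ and on every innovation coordinate except the first coordinate of each chain at times $1,\dots,T-p+1$. The log-odds are then affine in the remaining $w(T-p+1)$ variables. After multiplication by $R^{p-1}$, these variables enter exactly as the $u_t$ do. Each has prior information $N/(\varepsilon R^{p-1})^2=o(N)$, so the same calculation applies. ∎

### B.3 Proof of Theorem 3

Write $p=r(A)$. Constants may now depend on $m$, $K$ and $A$.

**Upper bound.** Split $\mathbb R^d$ into the invariant subspaces for eigenvalues inside, on and outside the unit circle.

Approximate the first component of $z_t$ by $A^{t-1}z_1$ and the third by $A^{t-T}z_T$, with $A$ and $z$ restricted to the relevant subspace. Both errors are convolutions of the innovations with summable kernels, so their mean square is $O(\delta^2)$.

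If $p\ge1$, use blocks of length $h=\lceil\varepsilon^{-2/(2p+1)}\rceil$ for the second component. On that subspace, $\|A^j\|\lesssim(1+j)^{p-1}$. By (4), the mean squared approximation error is $O(\delta^2h^{2p})$.

The resulting space has dimension $O(1+T/h)$ if $p\ge1$, and $O(1)$ if $p=0$. Lemma 2 gives the upper bound.

**Lower bound.** Apply Lemma 3 to one solution of $f_t=Af_{t-1}$ with $\|f\|=1$, taking $\alpha=c/\sqrt N$ for small $c$. This gives the term $1/(NT)$.

If $p=0$, give one coordinate the values $\pm c\delta$, with a separate sign at every time. Lemma 3 gives order $\delta^2\asymp\varepsilon^2/N$.

If $p\ge1$, choose a Jordan chain of length $p$ with eigenvalue $\lambda$, $|\lambda|=1$, taking it real if $\lambda$ is real. On its span, $A=\lambda e^E$ with $E$ nilpotent of index $p$. Choose vectors $v_j$ as required for (6), and put

$$
z_t=\alpha\tau^{-1/2}\operatorname{Re}\{\lambda^tY_a(t)\},\qquad \alpha=c/\sqrt N,\qquad \tau=\lceil\tau_0\,\varepsilon^{-2/(2p+1)}\rceil .
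$$

Since $A$ is real, (6) bounds the innovations by $O(\alpha\tau^{-p-1/2})$. For small $c$, all sign vectors $a$ give trajectories in $\mathcal Z_\infty(A)$.

The norm of $\operatorname{Re}(\lambda^tv_0)$ is bounded below uniformly in $t$. For non-real $\lambda$, this holds because the real and imaginary parts of the eigenvector $v_0$ are linearly independent. By Lemma 4, the terms with $j\ge1$ have relative Euclidean norm $O(1/\tau)$. For a large constant $\tau_0$, Lemma 3 therefore gives order $\lfloor T/\tau\rfloor/(NT)$. Adding the term $1/(NT)$ completes the proof. ∎

### B.4 Proof of Theorem 4

Take $h$ and $S$ from (7). Since $H\ge\log2$, we have $S\lesssim1/\varepsilon$.

Rescale the factors to have norm at most two, and round their entries to precision $2^{-j}$. The resulting transition $A'$ satisfies $\beta:=\|A'-A\|\lesssim(m+K)2^{-j}$ whenever $2^j\ge m+K$. For $t<\min\{h,T\}$, expanding $(A+(A'-A))^t$ gives

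$$
\|A'^t-A^t\|\le S\{(1+S\beta)^t-1\}.
$$

Some $j\lesssim\log(nKT/\varepsilon)$ makes this at most $(NT)^{-1/2}$. Since $\|z_t\|\le M$, replacing $A$ by $A'$ changes the approximating log-odds by $O(1)$ in Euclidean norm.

For $z\in\mathcal Z_2(A)$, use the regular partition with block length $\min\{h,T\}$. Its dimension and approximation error were bounded in Appendix B.1. Its weight is $O((m^2+K^2)\log(nKT/\varepsilon))$. The second part of Lemma 2 gives the claim.

For $z\in\mathcal Z_1(A)$, refine this partition. Start a new block whenever the accumulated innovation norms within the current block would exceed $\delta H$. The total budget is $T\delta$, so there are at most $T/H$ additional cuts. By (4) and (7),

$$
\|z_t-z_t^\circ\|^2\le S^2\delta^2H^2\le\frac{8d}{NH}.
$$

The refined partition has $k\lesssim1+T/H$ blocks. Its additional weight is at most

$$
k\log(eT/k)\lesssim\log(eT)+(T/H)\log(2+H).
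$$

Lemma 2 again gives the claim. ∎
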